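# Existence of Count Fields with Directional Log-Linear Conditional Means

Claude

*Autonomous unpublished manuscript*

## Abstract

County counts can be modeled by letting the log conditional mean of each county increase linearly in the counts of its neighbors, with a separate coefficient for each compass direction. No joint law has Poisson or negative binomial conditionals of this form. The usual estimating equations, however, need only the conditional means. We ask whether any joint law has these means. One exists exactly when the neighbor relation is reciprocal, however unequal the opposite coefficients are. If such a law has finite means, then its counts are bounded and its coefficients lie below an explicit threshold. For large counts with variance proportional to the mean, we give a necessary and sufficient condition on every finite map: the coefficients lie below that threshold, and each ratio of opposite coefficients equals a ratio of dispersions. In particular, an exponentially small change to a truncated auto-Poisson law makes its conditional means exactly log-linear, with positive dependence. With variance of the order of the squared mean, the condition on ratios can fail.

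## 1 Introduction

Counts of deaths in adjacent counties tend to rise and fall together, and they are usually overdispersed. In a study of firearm fatalities, Thakur, Zhao and Bandyopadhyay [13] regress the count of each county on sums of neighboring counts, using a negative binomial (NB) pseudo-likelihood with log link. They consider fifteen neighborhoods, namely the nonempty unions of the north, east, south and west sides, and report the one with the largest coefficient. This paper asks which of these regressions can hold in any population.

The compatibility of conditional *distributions* is well understood [1]. Besag [3] showed that Poisson conditionals with log link require symmetric, nonpositive interactions, and Chen, Witten and Shojaie [6] tabulated such restrictions for mixed graphical models. To obtain positive dependence, Kaiser and Cressie [9] Winsorized the counts, while Yang et al. [14] truncated them or altered the base measure or sufficient statistic; see [8] for a review. These repairs give up the exact log-linear mean. Kyung and Ghosh [10] introduced directional weights in Gaussian conditional autoregressions. The closest work is that of Lu and Sun [11]. They proposed specifying only the conditional means of spatial counts, and showed that *linear* means admit many more solutions than full conditional specifications do.

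To our knowledge, the existence problem has not been treated for log-linear means with positive or directional coefficients. Our contributions are as follows.

1. We determine exactly which nonnegative coefficient matrices admit a joint law. On the square lattice we construct stationary fields with four arbitrary positive directional coefficients.
2. We show that finite means force bounded counts, and we find the exact existence region for large counts with variance proportional to the mean.
3. We construct bounded laws whose coefficients cannot be made symmetric by any rescaling of the rows. Linear conditional means cannot behave this way.

Section 2 poses the questions and Section 3 sets up the constructions. Section 4 states the theorems, Section 5 applies them to directional neighborhoods, and Section 6 records what remains open. All proofs are in the Supplementary Material.

## 2 Motivation

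Fix the covariates and let $Y=(Y_1,\dots,Y_n)$ take values in $\mathbb N^n$, where $\mathbb N=\{0,1,\dots\}$. The mean in the second step of [13] has the form

$$
\mu_j(y)=\kappa_j\exp\Big(\sum_{l}\theta_{jl}y_l\Big),\qquad \kappa_j>0,\quad\theta_{jj}=0. \tag{1}
$$

Here $\log\kappa_j$ is the covariate effect, and $\theta_{jl}$ is the sum of the coefficients of those neighborhoods of $j$ that contain $l$. We study clustering, so **throughout, $\theta_{jl}\ge0$**. The weights are called symmetric in Section 3.2 of [13], but the one-sided neighborhoods defined in its Section 3.3 are not. A general matrix $\theta$ covers both readings.

Besag's argument rules out NB conditionals with mean (1) and dispersion $\sigma>0$ unless $\theta=0$. Consider the mixed difference in $(y_j,y_l)$ of the log joint probability. Computed from county $j$, it is the increment in $y_l$ of $\log\{\sigma\mu_j/(1+\sigma\mu_j)\}$, which is strictly decreasing in $y_l$ when $\theta_{jl}\neq0$. Computed from county $l$, it does not depend on $y_l$.

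This does not settle the matter. Each term of the NB pseudo-score is $Y_j-\mu_j(Y)$ times a function of the other counts $Y_{-j}$. As in [7], it is conditionally centered whenever

$$
\mathbb E(Y_j\mid Y_{-j})=\mu_j(Y),\qquad j=1,\dots,n. \tag{2}
$$

Three questions follow.

1. Can (2) hold when a county responds more strongly to its eastern neighbors than to its western ones, or only to its eastern ones?
2. Can (2) hold with positive coefficients and finite means?
3. What does a difference between opposite coefficients measure?

## 3 Methods

### 3.1 Compatible Laws

A law on $\mathbb N^n$ is *compatible* if it satisfies (2). Since counts are nonnegative, this makes sense without finite marginal means. The law is *nondegenerate* if $\mathbb P\{Y_j\ne\mu_j(Y)\}>0$ for every $j$.

A *$j$-line* is a set of points with $y_{-j}$ fixed. For a finitely supported function $p$, put

$$
A_jp(y_{-j})=\sum_{y_j}\{\mu_j(y)-y_j\}\,p(y).
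$$

A line is *balanced* if this sum vanishes on it. Compatibility says that all lines in all $n$ directions are balanced. The difficulty is that balancing a line in one direction unbalances lines in the others.

### 3.2 Large Counts

The model at *level $N$* has means $\mu_j^{(N)}(y)=N\mu_j(y/N)$, that is, parameters $(N\kappa,\theta/N)$. The counts grow with $N$ while the strength of the dependence stays fixed.

Let $\phi\in[1,\infty)^n$. We say that a sequence of level-$N$ laws has *dispersion $\phi$* if the laws have finite means and, for every $j$,

$$
\mathbb E\big|\operatorname{Var}(Y_j\mid Y_{-j})-\phi_j\mu_j^{(N)}(Y)\big|=o(N),\qquad
\mathbb E\big|Y_j-\mu_j^{(N)}(Y)\big|^3=o(N^2). \tag{3}
$$

Suppose that $J_{jl}=\theta_{jl}/\phi_j$ is symmetric. For a box $\mathcal D=\prod_j[0,b_j]$, let $\mathcal D_N=\mathbb N^n\cap N\mathcal D$ and

$$
q(y)=\mathbf 1\{y\in\mathcal D_N\}\,\exp\Big(\frac{y^\top Jy}{2N}\Big)\prod_j\frac{(N\kappa_j/\phi_j)^{y_j/\phi_j}}{\Gamma(1+y_j/\phi_j)}. \tag{4}
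$$

Let $Q_N$ be the law proportional to $q$. Its conditionals are truncated Mittag-Leffler function distributions [5]. For $\phi=\mathbf 1$ it is the truncated auto-Poisson law.

### 3.3 Exact Correction

For a suitable box, $Q_N$ satisfies (2) up to an exponentially small error. We remove this error in two steps. The first constructs a linear projection that balances all lines at once (Lemma S.1). Applied directly to $q$, it might create negative probabilities. The second step therefore applies it to small pieces of $q$, working from the least likely configurations toward the mode, so that each correction is small relative to the mass where it lands.

## 4 Theoretical Results

We use the following conditions, each only where it is named. None is affected by a change of level.

**Assumption A-1 (reciprocity).** $\theta_{jl}>0$ if and only if $\theta_{lj}>0$. We then write $j\sim l$.

**Assumption A-2 (connectedness).** $n\ge2$ and the graph $\sim$ is connected.

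**Assumption A-3 (subcriticality).** Some $b\in(0,\infty)^n$ satisfies $\mu_j(b)<b_j$ for all $j$.

**Assumption A-4 (dispersion balance).** $\theta_{jl}\phi_l=\theta_{lj}\phi_j$ for all $j,l$.

A-1 restricts only the pattern of zeros. A-2 is a convenience, since components can be handled separately. A-3 limits the feedback between counties. A-4 reduces to Besag's symmetry when the dispersions are equal.

**Theorem 4.1.**

(i) A nondegenerate compatible law exists if and only if A-1 holds.

(ii) Assume A-1. Let $\varepsilon>0$, and let $Q$ be any law of independent counts with means at most $\kappa_1,\dots,\kappa_n$. Within total variation distance $\varepsilon$ of $Q$ there is a compatible law that charges every point of $\mathbb N^n$ and has $\mathbb E\{Y_j/\log(e+Y_j)\}<\infty$ for all $j$.

(iii) On $\mathbb Z^2$, take any $\kappa>0$ and any positive nearest-neighbor coefficients $\theta_{\rm E},\theta_{\rm W},\theta_{\rm N},\theta_{\rm S}$. There is a stationary nondegenerate count field satisfying (2) at every site.

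The moment in (ii) cannot be raised to a first moment.

**Theorem 4.2.** Assume A-1 and A-2, and suppose that a compatible law has $\mathbb EY_j<\infty$ for one $j$.

(i) Almost surely, every count is at most $2/\min_{j\sim l}(\kappa_j\theta_{jl}^2)$.

(ii) If the law is nondegenerate, then A-3 holds.

The next theorem shows that the threshold A-3 is sharp.

**Theorem 4.3.** Assume A-1 and A-2, and fix $\phi\in[1,\infty)^n$.

(i) Compatible level-$N$ laws with dispersion $\phi$ exist for all large $N$ if and only if A-3 and A-4 hold.

(ii) In that case there are a box $\mathcal D$ and a constant $c>0$ for which these laws $P_N$ can be chosen with support $\mathcal D_N$ and

$$
\max_{y\in\mathcal D_N}\Big|\frac{P_N(y)}{Q_N(y)}-1\Big|\le e^{-cN}.
$$

Under $P_N$, the vector $(Y-Nx^*)/\sqrt N$ converges to a centered Gaussian law with precision matrix $\operatorname{diag}\{1/(\phi_jx_j^*)\}-J$. Here $x^*$ is the least fixed point of $\mu$.

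A-4 implies that the product of $\theta_{jl}/\theta_{lj}$ around every cycle is one. For linear conditional means with finite variances, this cycle condition holds in every nondegenerate law; see (S.1) below. The log link is different.

**Theorem 4.4.** For every connected graph with a cycle, there is a nonempty open set of parameters $(\kappa,\theta)$ with that graph for which a bounded nondegenerate compatible law exists and the cycle condition fails.

If $Y$ has such a law, then $NY$ is compatible at level $N$ and has conditional variances of order $N^2$. This is the order of the NB variance with fixed $\sigma$. So A-4 is no longer necessary once (3) is dropped.

## 5 Consequences for Directional Neighborhoods

**The fifteen types.** Suppose that each neighbor is assigned one side, that exchanging the two counties reverses the side, and that the map has both east–west and north–south neighbors. Let just one neighborhood have a positive coefficient. By Theorem 4.1(i), a nondegenerate law exists for rook, EW and SN, and for none of the other twelve types. Adding an arbitrarily small positive rook coefficient makes each of the twelve possible.

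**Selecting a direction.** Take two reciprocal matrices, one dominated by the east and one by the west. By Theorem 4.1(ii), they have compatible laws that are arbitrarily close to each other. Hence, under (2) alone, no rule based on finitely many independent maps chooses between them with worst-case error below $1/2$. This is an obstruction of the Bahadur–Savage type [2].

**The threshold.** Suppose that all $\kappa_j=\kappa$ and every row of $\theta$ sums to $\vartheta$. Then A-3 is equivalent to

$$
e\,\kappa\,\vartheta<1.
$$

Indeed, the smallest coordinate of $b$ satisfies $b_{\min}>\kappa e^{\vartheta b_{\min}}\ge e\kappa\vartheta b_{\min}$. For the converse take $b=\vartheta^{-1}\mathbf 1$.

**What direction measures.** Under (3), if $l$ is an eastern neighbor of $j$, then

$$
\theta_{\rm E}/\theta_{\rm W}=\phi_j/\phi_l .
$$

A dominant eastern coefficient thus means that the eastern county is less overdispersed. On a finite rectangular grid with four positive coefficients, A-4 is always solved by $\phi_{(u,v)}\propto(\theta_{\rm W}/\theta_{\rm E})^u(\theta_{\rm S}/\theta_{\rm N})^v$. There, a nondegenerate compatible law with finite means exists for large $N$ exactly when A-3 holds.

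## 6 Discussion

A directional log-linear mean can be exactly correct, although the corresponding NB conditionals cannot. It must be reciprocal, and its counts must either be bounded or have infinite means. For large counts with variance proportional to the mean, its asymmetry records a gradient in overdispersion. The largest fitted coefficient should therefore not be read as a direction of influence without further assumptions.

Three problems remain. The level required in Theorem 4.3 depends on the map, and we have no bound uniform in $n$. Theorem 4.4 does not determine how badly the cycle condition can fail under finite means. Finally, we have not treated negative coefficients.

## Supplementary Material

### Proof of Theorem 4.1

**Necessity of A-1.** Suppose that $\theta_{jl}>0=\theta_{lj}$, and condition on all counts except $Y_j$ and $Y_l$. Then $\mathbb E(Y_l\mid Y_j)=m$ is constant, and $\mathbb E(Y_j\mid Y_l)=f(Y_l)$ with $f$ strictly increasing.

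The variables $(Y_l-m)_+$ and $(m-Y_l)_+$ have the same conditional mean given $Y_j$, and hence a common finite mean $u$. Multiplying by $Y_j$ and using Tonelli's theorem gives

$$
\mathbb E\{f(Y_l)(Y_l-m)_+\}=\mathbb E\{f(Y_l)(m-Y_l)_+\}.
$$

If $u>0$, the left side exceeds $f(m)u$ and the right side is smaller than $f(m)u$. So $u=0$, and $Y_l=\mu_l(Y)$ almost surely.

**One update.** Now assume A-1. We balance lines by placing small masses at ever larger values, as in the two-envelope paradox [4].

Call a set $I$ of counties *independent* if it contains no two neighbors. The operators $A_j$, $j\in I$, then commute; write $A_I$ for their product. Let $\mathcal K$ be the cone of finitely supported $p\ge0$ with $A_Ip\ge0$ for every independent $I$. It contains every finitely supported product law with means at most $\kappa_j$, because $\mu_j\ge\kappa_j$.

The *update* of $p\in\mathcal K$ at $j$ with value $L$ adds to $p$ the function

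$$
u(y)=\mathbf 1\{y_j=L\}\,\frac{A_jp(y_{-j})}{L-\mu_j(y)}.
$$

Then $A_j(p+u)=0$. Put $\bar\mu(L')=\max_i\mu_i(L'\mathbf 1)$. Suppose that the neighbors of $j$ have values at most $L'$ on the support of $p$, and that

$$
L>\bar\mu(L'),\qquad \kappa_ie^{\theta_{ij}L}\ge L'\quad\text{for all } i\sim j.
$$

We claim that $p+u\in\mathcal K$. Clearly $u\ge0$, and $A_I(p+u)=0$ if $j\in I$. If $j\notin I$, split $I$ into the neighbors $I_1$ of $j$ and the rest $I_2$. By A-1,

$$
A_{I_2}u=\mathbf 1\{y_j=L\}\,\frac{A_{I_2\cup\{j\}}\,p}{L-\mu_j}\ge0.
$$

On the support of this function, $\mu_i\ge L'\ge y_i$ for each $i\in I_1$. So $A_Iu\ge0$, which proves the claim.

**Iteration.** Color the graph properly with $\chi$ colors, and start from $p\in\mathcal K$ supported in $[0,L_0]^n$. Choose $L_0<L_1<\cdots$ such that

$$
L_t\ge100^t\,\bar\mu(L_{t-1}),\qquad \kappa_ie^{\theta_{ij}L_t}\ge L_{t-1}\quad\text{whenever } i\sim j.
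$$

At stage $t$, update in turn every county of color $t\bmod\chi$ with value $L_t$. The iterates increase and remain in $\mathcal K$. An update at stage $t$ multiplies the total mass by at most $(1-100^{-t})^{-1}$, so the limit has finite mass.

Fix $j$ and $t$, and call a $j$-line *low* if all neighbors of $j$ have values at most $L_t$ on it. Let $s\in(t,t+\chi]$ be a stage that updates $j$. Just after that update, all low lines are balanced and carry no mass at $y_j>L_s$. Both properties persist:

- A later update at $j$, or at a neighbor of $j$, adds nothing on low lines.
- An update at any other county $i$ creates no new joint value of $j$ and its neighbors. It also has $A_ju=\mathbf 1\{y_i=L\}A_iA_jp/(L-\mu_i)=0$ on low lines.

Every line is low for some $t$. Hence the normalized limit is compatible, and it satisfies

$$
\max_{l\sim j}Y_l\le L_t\quad\Longrightarrow\quad Y_j\le L_{t+\chi}. \tag{$*$}
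$$

**Parts (i) and (ii).** Stage $t$ adds mass $O(1/L_t)$ inside $[0,L_t]^n$, with a constant determined by the earlier stages. By enlarging the $L_t$ successively, we can make the total increase of

$$
\sum_yp(y)\Big\{1+\sum_j \frac{y_j}{\log(e+y_j)}\Big\}
$$

as small as we wish. Starting from $Q$ conditioned on a large box gives a compatible law close to $Q$ with the required moment.

For each $z\in\mathbb N^n$, starting from a product of laws on $\{0,z_j\}$ with small means gives a compatible law that charges $z$. Countable mixtures preserve (2). Mixing in these laws with sufficiently small positive weights proves (ii). A law with full support is nondegenerate, so (i) follows.

**Part (iii).** Run the iteration on tori of even side, with $\chi=2$, $L_0=0$, and one sequence $(L_t)$ for all tori. All counts lie in $\{0,L_1,L_2,\dots\}$, and neighbors never share a nonzero value.

If a county has value $L_s$ and no larger neighbor, its neighbors are at most $L_{s-1}$. By (2) and Markov's inequality, this event has probability at most $100^{-s}$. From any county with value at least $L_t$, $t\geq1$, an increasing path reaches such a peak, of some value $L_s$ with $s\ge t$, in fewer than $s$ steps. Therefore

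$$
\mathbb P(Y_j\ge L_t)\le\sum_{s\ge t}5^s100^{-s},
$$

uniformly in the torus.

Average over translations, extend periodically, and take a weak limit point as the side grows. The limit is stationary and satisfies $(*)$. Let $h$ be a bounded function of finitely many counts other than $Y_j$, vanishing unless all neighbors of $j$ are at most $L_t$. The identity

$$
\mathbb E\big[\{\min(Y_j,L_{t+2})-\mu_j(Y)\}\,h\big]=0
$$

has a bounded local integrand, so it passes to the limit. Together with $(*)$, it gives (2). Finally $\mathbb P(Y_j=0)\ge18/19$, so the field is nondegenerate. ∎

### Proof of Theorem 4.2

If $\mathbb EY_j<\infty$ and $l\sim j$, then $\kappa_j\mathbb Ee^{\theta_{jl}Y_l}\le\mathbb EY_j<\infty$. By A-1 and A-2, all counts have all moments. For $r\ge1$ and $j\sim l$, conditional Jensen gives

$$
\|Y_j\|_r\ge\|\mu_j(Y)\|_r\ge\tfrac12\kappa_j\theta_{jl}^2\|Y_l\|_r^2 .
$$

Choosing $l$ with the largest norm gives $\max_l\|Y_l\|_r\le2/\min_{j\sim l}(\kappa_j\theta_{jl}^2)$. Letting $r\to\infty$ proves (i).

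In a nondegenerate law no count is a function of the others, so $\sum_l\theta_{jl}Y_l$ is not constant. Strict Jensen gives $\mathbb EY_j>\mu_j(\mathbb EY)$. This is A-3 with $b=\mathbb EY$. ∎

### Proof of Theorem 4.3

Below, $c$ and $C$ are positive constants that do not depend on $N$ and may change from line to line.

#### Necessity

By (3), the laws are nondegenerate for large $N$. Theorem 4.2 then gives A-3 and $Y_j\le CN$.

Put $m_j=\mu^{(N)}_j(Y)$ and $\epsilon_j=Y_j-m_j$. For $j\ne l$ we have $\mathbb E\epsilon_jY_l=\mathbb E\epsilon_lY_j=0$, so

$$
\mathbb E(\epsilon_jm_l)=-\mathbb E(\epsilon_j\epsilon_l)=\mathbb E(\epsilon_lm_j). \tag{S.1}
$$

For linear means with slopes $\theta_{jl}$, this identity would read $\theta_{lj}\mathbb E\epsilon_j^2=\theta_{jl}\mathbb E\epsilon_l^2$, which is the classical symmetry of conditional autoregressions.

Here $m_l=m_l^\circ e^{\theta_{lj}\epsilon_j/N}$, where $m_l^\circ=O(N)$ is a function of $Y_{-j}$ and $|m_l-m_l^\circ|\le C|\epsilon_j|$. Taylor expansion and (3) yield

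$$
\mathbb E(\epsilon_jm_l)=\frac{\theta_{lj}}N\,\mathbb E(m_l^\circ\epsilon_j^2)+O\big(N^{-1}\mathbb E|\epsilon_j|^3\big)=\frac{\theta_{lj}\phi_j}{N}\,\mathbb E(m_jm_l)+o(N).
$$

Since $\mathbb E(m_jm_l)\ge cN^2$, identity (S.1) gives A-4.

#### The projection

The first lemma holds for arbitrary parameters. All functions in it are finitely supported and may take either sign.

**Lemma S.1.** For each $l$, let $\Lambda_l\subset\mathbb N$ consist of $2\cdot3^n$ consecutive integers. There are linear maps $B_1,\dots,B_n$ with the following properties.

(a) The map $\Pi=I+\sum_jB_jA_j$ satisfies $A_k\Pi=0$ for every $k$.

(b) $B_j$ sends the point mass at $y_{-j}$ to a function supported on points $y'$ with $y'_j\in\Lambda_j$ and $y'_l\in\Lambda_l\cup\{y_l\}$ for $l\ne j$.

(c) At level $N\ge2$, for a fixed box $\mathcal D$, the $\ell^1$ norm of $B_j$ on functions supported in the projection of $\mathcal D_N$ is at most $N^C$. This holds uniformly over choices with $\prod_l\Lambda_l\subset\mathcal D_N$.

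*Proof.* **Step 1: interpolation.** Let $\Gamma_l=\{\sum_j\sigma_j\theta_{jl}:\sigma\in\{-1,0,1\}^n\}$. Choose functions $\nu_{l,0},\nu_{l,1}$ on the first $2|\Gamma_l|$ points of $\Lambda_l$ such that

$$
\sum_yy^ae^{ty}\nu_{l,a'}(y)=\mathbf 1\{a=a',\ t=0\},\qquad a,a'\in\{0,1\},\quad t\in\Gamma_l. \tag{S.2}
$$

This is a confluent Vandermonde system. Its determinant has absolute value

$$
\prod_te^{(2\min\Lambda_l+1)t}\prod_{t<t'}(e^t-e^{t'})^4\neq0 .
$$

At level $N$, the determinant is at least $N^{-C}$ in absolute value and the entries are $O(N)$. Thus $\|\nu_{l,a}\|_1\le N^C$.

Define rank-one operators acting on the variable $y_l$ by

$$
R_l^{a,t}p=e^{-ty_l}\nu_{l,a}(y_l)\sum_{z\in\mathbb N}z^ae^{tz}p(z).
$$

They satisfy $e^{-sy_l}R_l^{a,t}e^{sy_l}=R_l^{a,t+s}$.

**Step 2: clusters.** A *state* on a set $S$ of counties is a pair $w=(a,t)\in\{0,1\}^S\times\mathbb R^S$. When $t_k=0$, a *move at $k$* either changes $a_k$ from $1$ to $0$ and adds $\theta_{kl}$ to every $t_l$, or does the reverse. A sequence of moves from $(a,t)$ to $(a',t')$ gives

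$$
t'_l=t_l+\sum_{j\in S}(a_j-a'_j)\theta_{jl}. \tag{S.3}
$$

A *cluster* on $S$ is an equivalence class of states under moves in which every $k\in S$ has $t_k=0$ in some state. We allow $S=\emptyset$. By (S.3), every state in a cluster has $t_l\in\Gamma_l$ for all $l\in S$. So the total number of states in clusters is bounded in terms of $n$.

For $w=(a,t)$ in a cluster on $S$ and for $l\notin S$, put

$$
F_l(w)=\Big\{\sum_{j\in S}(a'_j-a_j)\theta_{jl}:\ (a',t')\text{ in the cluster of } w\Big\}.
$$

Then $0\in F_l(w)\subset\Gamma_l$. Define

$$
T_w=\prod_{l\notin S}\Big(I-\sum_{\alpha\in\{0,1\}}\sum_{s\in F_l(w)}R_l^{\alpha,s}\Big).
$$

**Step 3: a decomposition of the identity.** We claim that

$$
I=\sum_w\Big(\prod_{l\in S}R_l^{a_l,t_l}\Big)T_w, \tag{S.4}
$$

where $w$ runs over the states of all clusters on all sets $S$.

Let $R_l^*=I-\sum_{a}\sum_{t\in\Gamma_l}R_l^{a,t}$. Expand both sides into products having one factor $R_l^{a,t}$ or $R^*_l$ for each $l$. Encode such a product by a state $\hat w=(\hat a,\hat t)$ on all $n$ counties, representing $*$ by $(0,t)$ with a fixed $t\notin\Gamma_l$.

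This product occurs in the term $w$ exactly when $\hat w$ restricts to $w$ on $S$ and $\hat t_l\notin F_l(w)$ for all $l\notin S$. By (S.3), the second condition says that moves within $S$, starting from $\hat w$, never enable a move outside $S$. The requirement that $w$ lie in a cluster says that they can enable every move within $S$.

Exactly one term meets these conditions: $S$ is the set of counties at which some sequence of moves from $\hat w$ enables a move, and $w$ is the restriction of $\hat w$. This proves (S.4).

**Step 4: definition of $\Pi$.** For a state $w$ in a cluster on $S$, and a function $u$ of $y_{S^c}$, set

$$
e_w=\prod_{j\in S}\Big\{\kappa_j\exp\sum_{l\notin S}\theta_{jl}y_l\Big\}^{a_j},\qquad f_w=e_w^{-1}\prod_{l\in S}y_l^{a_l}e^{t_ly_l},
$$

$$
\mathcal G_wp=\sum_{y_S}f_w\,p,\qquad \mathcal L_wu=\Big\{\prod_{l\in S}e^{-t_ly_l}\nu_{l,a_l}(y_l)\Big\}\,T_w(e_wu).
$$

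Then (S.4) reads $I=\sum_w\mathcal L_w\mathcal G_w$. Choose one root in each cluster, let $w^\circ$ be the root of the cluster of $w$, and define

$$
\Pi=\sum_w\mathcal L_w\,\mathcal G_{w^\circ}.
$$

Consider a move at $k$ from $w$, with $a_k=1$, to $w'$. Then $f_w=y_kh$ and $f_{w'}=\mu_kh$ for a function $h$ free of $y_k$. Hence

$$
(\mathcal G_{w'}-\mathcal G_w)p=\sum_{y_{S\setminus\{k\}}}h\,A_kp.
$$

Telescoping along a shortest path from each $w$ to its root writes $\Pi-I$ as $\sum_kB_kA_k$. Each $B_k$ is a sum of boundedly many maps $g\mapsto\pm\mathcal L_w\sum_{y_{S\setminus\{k\}}}hg$ with $k\in S$. This gives (b). At level $N$ all exponential factors are bounded on $\mathcal D_N$, and the remaining factors are polynomially bounded. This gives (c).

**Step 5: all lines are balanced.** It suffices to show that $\sum_wA_k\mathcal L_wu=0$ for every $u$, where the sum is over one cluster.

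If $k\notin S$, then (S.2) and $0\in F_k(w)$ show that $\mathcal L_wu$ has zero sum against both $1$ and $y_k$ on every $k$-line. So $A_k\mathcal L_wu=0$. The same holds if $k\in S$ and $t_k\ne0$.

The remaining states are paired by moves at $k$. For a pair $w,w'$ as in Step 4, let $M=\exp\sum_{l\notin S}\theta_{kl}y_l$. Then $e_w=\kappa_kMe_{w'}$. Also $F_l(w')=F_l(w)+\theta_{kl}$, so $MT_{w'}=T_wM$. By (S.2),

$$
\begin{aligned}
A_k\mathcal L_{w'}u&=\mu_k\Big\{\prod_{l\in S\setminus\{k\}}e^{-(t_l+\theta_{kl})y_l}\nu_{l,a_l}(y_l)\Big\}T_{w'}(e_{w'}u)\\
&=\Big\{\prod_{l\in S\setminus\{k\}}e^{-t_ly_l}\nu_{l,a_l}(y_l)\Big\}T_w(e_wu)=-A_k\mathcal L_wu .
\end{aligned}
$$

The two terms cancel, which proves (a). ∎

#### The reference law

Now assume A-3 and A-4. Iterating $\mu$ from $0$ gives its least fixed point $x^*<b$. Put $d=b-x^*>0$. Convexity of $\mu$ gives $\operatorname{diag}(x^*)\theta d<d$, so $\operatorname{diag}(x^*)\theta$ has spectral radius below one. Define

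$$
H(x)=\sum_j\frac{x_j\log(x_j/\kappa_j)-x_j}{\phi_j}-\frac12x^\top Jx,\qquad\text{so that}\qquad \partial_jH(x)=\frac1{\phi_j}\log\frac{x_j}{\mu_j(x)}.
$$

The Hessian is $\operatorname{diag}\{1/(\phi_jx_j)\}-J$. It is positive definite at $x^*$, because $\operatorname{diag}(\phi_jx_j^*)J=\operatorname{diag}(x^*)\theta$.

Replace $b$ by $x^*+\varepsilon d$ with $\varepsilon>0$ small. By convexity we still have $\mu(b)<b$, and the Hessian at $b$ is positive definite. Hence $H$ is strongly convex on $\mathcal D=\prod_j[0,b_j]$. By Stirling's formula,

$$
q(y)\asymp e^{-NH(y/N)}\prod_j(1+y_j)^{-1/2},\qquad y\in\mathcal D_N. \tag{S.5}
$$

The same estimate holds on all of $\mathbb N^n$ for (4) without its indicator. From now on $A_j$ refers to level $N$, and we identify $y$ with $y/N$ when evaluating $H$.

We claim that, for some $\gamma>0$ and every $j$-line meeting $\mathcal D_N$,

$$
|A_jq|\le CN\,e^{-N(\ell+2\gamma)}, \tag{S.6}
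$$

where $\ell$ is the minimum of $H$ on the corresponding segment of $\mathcal D$.

Put $\alpha=1/\phi_j$, $m=\mu_j^{(N)}(y)\asymp N$ and $\lambda=(\alpha m)^\alpha$. Along the line and within the box, $q(y)=q(0,y_{-j})\lambda^{y_j}/\Gamma(1+\alpha y_j)$. For $0<\alpha<2$, the Mittag-Leffler function satisfies [12, Theorem 1.3]

$$
E_{\alpha,\beta}(\lambda):=\sum_{k\ge0}\frac{\lambda^k}{\Gamma(\beta+\alpha k)}=\alpha^{-1}\lambda^{(1-\beta)/\alpha}\exp(\lambda^{1/\alpha})+O(1/\lambda),\qquad\lambda\to+\infty.
$$

The exponential terms therefore cancel in

$$
\sum_{k\ge0}\frac{(m-k)\lambda^k}{\Gamma(1+\alpha k)}=mE_{\alpha,1}(\lambda)-\alpha^{-1}\lambda E_{\alpha,\alpha}(\lambda)=O(N).
$$

So the untruncated sum defining $A_jq$ is $O(Ne^{-NH(0,x_{-j})})$, where $x=y/N$. Since $\partial_jH\ge c$ for $x_j\ge b_j$, the terms removed by truncation contribute $O(Ne^{-NH(b_j,x_{-j})})$. The minimum on the segment is attained at $\mu_j(x)\in[\kappa_j,\mu_j(b)]$, which is uniformly away from both endpoints. Strong convexity now gives (S.6).

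#### Where to place the corrections

For a set $U$ of counties, the *$U$-slice* through $x$ is $\{z\in\mathcal D:z_l=x_l\text{ for all }l\notin U\}$.

**Lemma S.2.** There is $\eta\in(0,\gamma/2)$ such that every $x\in\mathcal D$ has a set $U=U(x)$ and a point $v=v(x)$ with the following properties.

(a) $H\ge H(x)-\gamma/2$ on the $U$-slice through $x$.

(b) Let $z$ lie in that slice, with $H(z)\le H(x)+\eta$. Obtain $z'$ by replacing some coordinates $z_l$ with numbers within $\eta$ of $v_l$. Then $z'\in\mathcal D$ and $H(z')\le H(x)+\gamma/2$.

(c) If a coordinate outside $U$ is replaced in (b), then $H(z')\le H(x)-\eta$.

*Proof.* The map $r(x)=x-\mu(x)$ is Lipschitz on $\mathcal D$. Where $x_l>0$, the derivative $\partial_lH$ has the sign of $r_l$ and satisfies $|\partial_lH|\ge c|r_l|$. If $|r_l|\le\kappa_l/2$, then also $|\partial_lH|\le C|r_l|$.

Take $\delta_0$ small, and put $\delta_{i+1}=\delta_i^2$ and $\eta=\delta_n^4$. The constants below do not depend on $\delta_0$ or $x$. One of the $n+1$ intervals $(\delta_{i+1},\delta_i]$, $0\le i\le n$, contains none of the numbers $|r_l(x)|$. Call it $(\delta^2,\delta]$, and set

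$$
U=\{l:|r_l(x)|\le\delta^2\},\qquad v_l=\begin{cases}x_l,&l\in U,\\ x_l-\delta^{3/2}\operatorname{sgn}r_l(x),&l\notin U.\end{cases}
$$

Each $v_l$ is at distance at least $\delta^{3/2}$ from the endpoints of $[0,b_l]$, so $z'\in\mathcal D$.

On the slice, strong convexity gives

$$
H(z)\ge H(x)-C\delta^2|z-x|+c|z-x|^2.
$$

This proves (a) for small $\delta_0$. It also shows that $|z-x|\le C\delta^2$ in (b), and hence that $|r(z')-r(x)|\le C\delta^{3/2}$. By convexity,

$$
H(z')-H(x)\le\sum_{l:\,z_l'\ne x_l}\partial_lH(z')\,(z'_l-x_l).
$$

A term with $l\in U$ is at most $C\delta^{3/2}\delta^2$. For a replaced coordinate $l\notin U$ we have $|r_l(x)|>\delta$, so its term is at most $-c\,\delta\cdot\delta^{3/2}$. For small $\delta_0$, these bounds give (b) and (c). ∎

#### Completion of the proof

Let $h_k=\max_{\mathcal D}H-k\eta$. We maintain a decomposition

$$
q=\pi+\xi+\zeta
$$

into signed functions on $\mathcal D_N$, with $A_j\pi=0$ for all $j$. Here $\xi$ is the part not yet processed and $\zeta$ is the accumulated correction. Initially $\xi=q$ and $\pi=\zeta=0$. During stage $k=0,1,\dots$ we maintain

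$$
\operatorname{supp}\xi\subset\{H\le h_k\},\qquad \|\zeta\|_1\le N^Ce^{-N(h_k+\gamma)},\qquad |\zeta|\le N^Ce^{-N\gamma/2}q. \tag{S.7}
$$

Stage $k$ removes $\xi$ from the shell $\{h_{k+1}<H\le h_k\}$. It has one round for each set $U$ of counties.

In round $U$, consider every $U$-slice that contains a lattice point $x$ of the shell with $U(x)=U$, and choose one such $x$ in it. These slices are disjoint, and we process them simultaneously. Let $\xi'$ be the restriction of $\xi$ to one of them. Apply Lemma S.1 with $\min\Lambda_l=\lfloor Nv_l(x)\rfloor$. For large $N$, all of $\Lambda_l/N$ lies within $\eta$ of $v_l(x)$. Write

$$
\xi'=\Pi\xi'+\Big(-\sum_{j\notin U}B_jA_j\xi'\Big)+\Big(-\sum_{j\in U}B_jA_j\xi'\Big).
$$

Remove $\xi'$ from $\xi$, and add the three terms to $\pi$, $\xi$ and $\zeta$ respectively.

*The first term* is balanced by Lemma S.1(a). On the support of $\xi'$ we have $H\le h_k\le H(x)+\eta$. So Lemmas S.1(b) and S.2(b) show that all three terms are supported in $\mathcal D_N$.

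*The second term* is supported in $\{H\le h_{k+1}\}$ by Lemma S.2(c). Thus nothing is ever added to $\xi$ in the shell, and after the $2^n$ rounds $\xi$ vanishes there.

*The third term* is small. For $j\in U$, the slice is a union of whole $j$-lines of the box. On these lines,

$$
A_j\xi'=A_j\xi=A_jq-A_j\zeta .
$$

By Lemma S.2(a), each of them has $\ell\ge h_k-\gamma$. So (S.6) gives $|A_jq|\le CNe^{-N(h_k+\gamma)}$. Also $\|A_j\zeta\|_1\le CN\|\zeta\|_1$, and there are only polynomially many lines. By Lemma S.1(c), the total addition to $\zeta$ in this round has $\ell^1$ norm at most $N^Ce^{-N(h_k+\gamma)}$. By Lemma S.2(b), it is supported in $\{H\le h_k+\gamma/2\}$. In view of (S.5), it is bounded pointwise by $N^Ce^{-N\gamma/2}q$.

Each round therefore preserves (S.7), with a larger $C$. Since $h_{k+1}<h_k$, the bounds on $\zeta$ carry over to the next stage. The total number of rounds does not depend on $N$, and $\xi=0$ once $h_k<\min_{\mathcal D} H$.

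At that point $\pi=q-\zeta$ is balanced on every line, and $|\zeta|\le e^{-N\gamma/3}q$ for large $N$. So $\pi$ is positive on $\mathcal D_N$. Normalizing it gives a compatible law $P_N$ with the stated ratio bound.

It remains to check (3) and the limit law. On each line, $H$ is uniformly strongly convex. Its minimizer $\mu_j(x)$ is uniformly interior, and its second derivative there is $1/\{\phi_j\mu_j(x)\}$. Stirling's formula and Laplace's method show that $(Y_j-m)/\sqrt{\phi_jm}$ is conditionally asymptotically standard normal under $Q_N$, with convergence of all moments, uniformly over lines. The ratio bound transfers this to $P_N$, which gives (3). The same argument at the global minimizer $x^*$ gives the Gaussian limit with precision $\nabla^2H(x^*)$. ∎

### Proof of Theorem 4.4

Choose symmetric positive edge coefficients that are linearly independent over $\mathbb Q$, and take $\kappa$ small enough for A-3. Apply Theorem 4.3 with $\phi=\mathbf 1$ at one large level, and call the parameters at that level $(\kappa^0,\theta^0)$. We obtain a compatible law $P$ whose support is a box. Fix sets $\Lambda_l$ whose product lies in this box.

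For each $l$, the sums $\sum_{j\sim l}\sigma_j\theta_{jl}$ with $\sigma_j\in\{-2,\dots,2\}$ are distinct at $\theta^0$. They remain distinct for all nearby $\theta$ with the same graph, symmetric or not. So each element of $\Gamma_l$ has a unique label $\sigma$. By (S.3), the moves, the clusters and the sets $F_l(w)$ are determined by these labels. The solutions of (S.2) depend continuously on $\theta$.

With the roots fixed, $\Pi_{\kappa,\theta}P$ is therefore a continuous function of $(\kappa,\theta)$ near $(\kappa^0,\theta^0)$. It is supported in the box, it is balanced for $(\kappa,\theta)$, and it equals $P$ at $(\kappa^0,\theta^0)$. Hence it is positive on the box for all parameters in an open neighborhood, and its normalization is a bounded nondegenerate compatible law.

For a fixed cycle, the product of the ratios $\theta_{jl}/\theta_{lj}$ differs from one on a dense open subset of that neighborhood. ∎
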